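\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\e}{\epsilon}
\newcommand{\Ubar}{\overline{U}}
\newcommand{\Sfn}{S_{\mu,n}}

\begin{document}

\title[When Shift-Invariant Estimators Suffice]{When Shift-Invariant Estimators Suffice for Threshold-Based Quality Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown translate of a known distribution on a group is to be located from $n$ samples, and an estimator is judged by its worst-case probability of erring by less than a given threshold. Abrams, Ganzell, Landau, Landau, Pommersheim and Zaslow proved that, for a density on a compact group, every estimator is matched by a shift-invariant one. We determine how far this theorem extends among second countable locally compact groups. For each $n\ge2$, it holds for all distributions if and only if the group is compact, or the group is amenable and the threshold ball agrees almost everywhere with a compact open set. For each $n\ge 1$, it holds for all densities if and only if the group is amenable. In particular their conjecture for the real line is false in a strong sense: for every $n$ there is a compactly supported distribution on $\R$ that has optimal estimators, none of them shift-invariant.
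\end{abstract}

\maketitle

\section{Introduction}

A statistician facing a symmetric problem usually looks only at procedures with the same symmetry. These are easier to find and to evaluate, and one hopes that nothing is lost in the worst case. In this paper we determine when that hope is justified for the problem of estimating a translation to within a given tolerance.

Let $G$ be a second countable locally compact group, with a left-invariant metric $d$ inducing its topology. Fix $\delta>0$ such that the ball
$$U=\{g: d(g,1)<\delta\}$$
has compact closure. We know a Borel probability measure $\mu$ on $G$, and we observe $\x=\theta\z=(\theta z_1,\dots,\theta z_n)$, where $\theta\in G$ is unknown and the $z_i$ are independent with law $\mu$. An \emph{estimator} is a Borel function $e:G^n\to G$. Its \emph{quality}, in the sense of Schulman and Vazirani \cite{SV} and Abrams et al.\ \cite{A}, is
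$$Q(e)=\inf_\theta Q^\theta(e),\qquad Q^\theta(e)=\mu^n\{\z:\theta^{-1}e(\theta\z)\in U\},$$
and $e$ is \emph{optimal} if no estimator has greater quality. An estimator $s$ is \emph{shift-invariant} if $s(g\x)=gs(\x)$ for all $g$ and $\x$. We say that shift-invariant estimators \emph{suffice} for $\mu$ if for every estimator $e$ there is a shift-invariant $s$ with $Q(s)\ge Q(e)$.

The main theorem of Abrams et al.\ \cite[Theorem 9]{A} says that they suffice when $G$ is compact, $d$ is bi-invariant and $\mu$ has a density. That paper gives a one-sample counterexample on a tree, due to Schulman, and asks how far compactness can be weakened. It also conjectures that every distribution on $\R$ has an optimal estimator that is shift-invariant \cite[Conjecture 1]{A}.

The classical results in this direction come from the Hunt--Stein theorem. Pitman \cite{Pit} constructed best invariant estimators, and Girshick and Savage \cite{GS} and Kiefer \cite{Ki} gave conditions under which they are minimax. The relevant hypothesis on the group is amenability; see \cite{BM,EG} for surveys and \cite{Or} for a recent general treatment. On an amenable group this theory shows that invariant estimators come arbitrarily close to the best possible quality, and that they reach it under a semicontinuity hypothesis. In the other direction, counterexamples are known on particular non-amenable groups \cite{EG}, and on $\R$ for unbounded loss \cite[Section 4.5]{Fe}. Converses for almost connected groups, in which one is free to design a testing problem, are discussed in \cite{BM} and \cite[Chapter 4]{P2}. In our problem the sample space, the loss and the number of independent samples are all prescribed, and only $\mu$ may vary.

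Call $U$ \emph{almost clopen} if it differs from a compact open set by a Haar null set. Our main result, Theorem \ref{main}, states that for any fixed $d$, $\delta$ and $n\ge2$,
\begin{quote}
\emph{shift-invariant estimators suffice for every $\mu$ if and only if $G$ is compact, or $G$ is amenable and $U$ is almost clopen.}
\end{quote}
The same is true for $n=1$, unless $G$ is a non-compact increasing union of compact open subgroups. For those groups the one-sample answer can be different, and we do not classify it. The theorem also states that, for any fixed $d$, $\delta$ and $n\ge1$,
\begin{quote}
\emph{shift-invariant estimators suffice for every $\mu$ with a density if and only if $G$ is amenable.}
\end{quote}
Thus in the theorem of \cite{A} one may drop the density, or one may replace compactness by amenability. On no non-compact connected group can one do both.

Sections \ref{Sec:Inv} and \ref{Sec:Gen} prove the ``if'' statements. They follow the averaging argument of \cite{A} and the Hunt--Stein method, and the case of densities is essentially classical. The main work lies in the converses. Section \ref{Sec:Real} gives an explicit counterexample to the conjecture. Sections \ref{Sec:One} and \ref{Sec:Many} construct counterexamples on general groups, and Section \ref{Sec:Main} assembles the theorem. Our estimators switch among equally good invariant rules according to the position of the sample. That device goes back to the inadmissibility results of Blackwell \cite{Bl} and Farrell \cite{Fa}. Here it must produce a strict gain at \emph{every} $\theta$, which we then spend on approximating rules that exist only as limits.

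In the last section we strengthen Schulman's example, where the best qualities are $2/3$ and $1/3$ with one sample. We obtain $1-\e$ and $\e$ with any prescribed number $n\ge2$ of samples.

\section{Shift-invariant estimators}\label{Sec:Inv}

We write $\lambda$ for left Haar measure and $\rho$ for the right Haar measure $\rho(E)=\lambda(E^{-1})$. Thus $d\rho=\Delta^{-1}d\lambda$, where $\Delta$ is the modular function. The words ``null'' and ``density'' refer to either measure. Note that $U=U^{-1}$. The image of a measure $\alpha$ under $g\mapsto ga$ is written $\alpha a$.

Let $Y=\{\y\in G^n:y_1=1\}$. Each $\z\in G^n$ is uniquely $g\y$ with $g\in G$ and $\y\in Y$, namely with $g=z_1$ and $\y=[\z]:=z_1^{-1}\z$. Note that $[\theta\z]=[\z]$. As in \cite{A}, we let $\nu$ be the law of $[\z]$ under $\mu^n$, and $\alpha_\y$ the conditional law of $z_1$ given $[\z]=\y$.

\begin{dfn}
A \emph{window} is a set $Ug$ with $g\in G$. For a probability measure $\alpha$ let $m(\alpha)=\sup_g\alpha(Ug)$. A window attaining this supremum is a \emph{best window} for $\alpha$. Let $\Sfn$ be the supremum of $Q(s)$ over shift-invariant $n$-sample estimators $s$.
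\end{dfn}

We use the following form of the Jankov--von Neumann selection theorem \cite[Theorems 18.1 and 21.10]{Ke}. If $P$ is a Polish space and $R\subset Y\times P$ is a Borel set whose sections are nonempty for $\nu$-almost every $\y$, then there is a Borel $f:Y\to P$ with $(\y,f(\y))\in R$ for $\nu$-almost every $\y$. The sets $\{\y:m(\alpha_\y)>c\}$ are analytic, so after discarding a $\nu$-null set we may treat $m(\alpha_\y)$ as a Borel function of $\y$.

\begin{lem}\label{value}
We have $\Sfn=\int m(\alpha_\y)\,d\nu$. Some shift-invariant estimator has quality $\Sfn$ if and only if $\nu$-almost every $\alpha_\y$ has a best window.
\end{lem}

\begin{proof}
The shift-invariant estimators are the functions $s(g\y)=gf(\y)^{-1}$ with $f:Y\to G$ Borel. For every $\theta$, such an estimator has
$$Q^\theta(s)=\int\alpha_\y(Uf(\y))\,d\nu\le\int m(\alpha_\y)\,d\nu.$$
Equality holds exactly when $Uf(\y)$ is almost always a best window. By the selection theorem we can choose $f$ with $\alpha_\y(Uf(\y))\ge m(\alpha_\y)-\e$ almost everywhere, for any $\e>0$. We can take $\e=0$ if best windows almost always exist.
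\end{proof}

Countably many windows cover $G$, so $m(\alpha)>0$. Also $Ug$ meets a compact set $L$ only if $g\in\Ubar L$, so $\alpha(Ug)$ vanishes at infinity. Hence every sequence $g_k$ with $\alpha(Ug_k)\to m(\alpha)$ has a convergent subsequence.

\begin{lem}\label{best}
A probability measure $\alpha$ has a best window if it has finite support, or if it has a density, or if $U$ is almost clopen.
\end{lem}

\begin{proof}
In the first case $\alpha$ takes finitely many values. If $d\alpha=\varphi\,d\rho$, then $\alpha(Ug)=\int_U\varphi(ug)\,d\rho(u)$ is continuous in $g$, by continuity of translation in $L^1$. So it attains its supremum.

Now suppose $U$ differs from a compact open set $V$ by a null set. The set $U\setminus V$ is open and null, so $U\subset V$. By compactness there is a neighborhood $K$ of $1$ with $Vk=V$ for $k\in K$. So $\alpha(Vg)$ is locally constant in $g$. It also vanishes at infinity, so it is maximized at some $g$. Put $N=V\setminus U$. By Fubini's theorem,
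$$\int\alpha(Nkg)\,d\lambda(k)=\int\lambda(N^{-1}zg^{-1})\,d\alpha(z)=0.$$
Choose $k\in K$ with $\alpha(Nkg)=0$. Then $\alpha(Ukg)=\alpha(Vg)\ge m(\alpha)$.
\end{proof}

When best windows do not exist we work with sequences of windows. As usual, $\liminf W_k$ is the set of points lying in all but finitely many $W_k$.

\begin{lem}\label{limit}
Suppose $\mu$ consists of a density and finitely many atoms. Then there are shift-invariant estimators $s_k$ such that, for $\nu$-almost every $\y$,
$$\alpha_\y\{g: s_k(g\y)\in U\text{ for all large }k\}=m(\alpha_\y).$$
\end{lem}

\begin{proof}
Let $P$ be the set of atoms. On $(G\setminus P)^n$ the measure $\mu^n$ has a density in the coordinates $(g,\y)$. So almost every $\alpha_\y$ is the sum of a measure $\alpha'$ with a density and a measure on the finite set $\bigcup_iPy_i^{-1}$.

For such a $\y$, choose $g_k$ with $\alpha_\y(Ug_k)\to m(\alpha_\y)$. After passing to a subsequence, $g_k\to g$ and each atom of $\alpha_\y$ lies in all of the $Ug_k$ or in none. Since $U$ is open, $Ug\subset\liminf Ug_k$. Moreover $\alpha'(Ug_k)\to\alpha'(Ug)$. Hence $\alpha_\y(\liminf Ug_k)\ge m(\alpha_\y)$, and Fatou's lemma gives equality. This equality is a Borel condition on $(\y,(g_k))\in Y\times G^{\mathbb N}$. Select Borel functions $g_k=f_k(\y)$ satisfying it, and put $s_k(g\y)=gf_k(\y)^{-1}$.
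\end{proof}

\section{The compact and amenable cases: general estimators}\label{Sec:Gen}

The group $G$ is \emph{amenable} if for every compact $L$ and every $\e>0$ there is a compact $F$ with $\rho(F)>0$ and $\rho(Fg\setminus F)\le\e\rho(F)$ for all $g\in L$. This is F\o lner's condition, which is equivalent to the usual definition \cite[Chapter 4]{P2}. Compact groups and abelian groups are amenable.

\begin{thm}\label{positive}
Let $\mu$ be any distribution on $G$, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $G$ is compact, then shift-invariant estimators suffice for $\mu$.
\item[(b)] If $G$ is amenable, then $Q(e)\le\Sfn$ for every estimator $e$. Thus a shift-invariant optimal estimator exists if and only if almost every $\alpha_\y$ has a best window. This is so if $\mu$ has a density or finite support, or if $U$ is almost clopen.
\end{enumerate}
\end{thm}

\begin{proof}
Following \cite{A}, for $\gamma\in G$ define the shift-invariant estimator $s_\gamma(g\y)=g\gamma^{-1}e(\gamma\y)$. If $\gamma=\theta z_1$, then $\theta^{-1}e(\theta\z)=s_\gamma(\z)$. The substitution $\theta\mapsto\theta z_1$ preserves $\rho$, so for compact $F$,
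\begin{align*}
\rho(F)Q(e)\le\int_FQ^\theta(e)\,d\rho(\theta)
&=\int\int_{Fz_1}\chi_U(s_\gamma(\z))\,d\rho(\gamma)\,d\mu^n(\z)\\
&\le\int_FQ(s_\gamma)\,d\rho(\gamma)+\int\rho(Fg\setminus F)\,d\mu(g).
\end{align*}
For (a), take $F=G$. The last term vanishes, so $Q(s_\gamma)\ge Q(e)$ for some $\gamma$.

For (b), take $L$ with $\mu(L)\ge1-\e$ and $F$ as in the definition of amenability. This gives $Q(e)\le\Sfn+2\e$. If $\mu$ has a density or finite support, then so does almost every $\alpha_\y$. The remaining assertions now follow from Lemmas \ref{value} and \ref{best}.
\end{proof}

In particular, the hypothesis of distinct distances in \cite[Example 4.4]{A} is unnecessary.

\section{The real case: a warm-up}\label{Sec:Real}

A distribution on $\R$ with no best window already contradicts the conjecture of \cite{A} as literally stated. One might expect that such a distribution simply has no optimal estimator, which is what happens on compact groups by Theorem \ref{positive}(a). The next example shows otherwise.

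\begin{example}
Let $G=\R$ and $\delta=1/2$. Let $\mu$ have an atom of mass $1/4$ at $0$, density $1/4$ on $|z|<1/2$, and density $1/2$ on $1/2<|z|<1$. Every shift-invariant one-sample estimator has quality less than $5/8$, but there is an optimal one-sample estimator of quality $5/8$.
\end{example}

\begin{proof}
A window missing $0$ has mass at most $3/8$. Up to reflection, a window containing $0$ is $(-t,1-t)$ with $0<t\le1/2$, and its mass is $5/8-t/4$. So $S_{\mu,1}=5/8$ is not attained.

Put $\eta(x)=4^{-1-|x|}$ and
$$e(x)=\begin{cases}x-\frac12+\eta(x)&\text{if }x\ge0,\\ x+\frac12-\eta(x)&\text{if }x<0.\end{cases}$$
Write $x=\theta+z$. For $x\ge0$ the estimate succeeds when $-\eta(x)<z<1-\eta(x)$. For $x<0$ it succeeds when $-1+\eta(x)<z<\eta(x)$. In particular it always succeeds when $z=0$.

By symmetry we may assume $\theta\ge0$. The estimate then succeeds for all $z\in(-\eta(\theta),0)$, whatever the sign of $x$. If it fails for some $z\in(0,1)$, then $z\ge1-\eta(x)\ge3/4$, and hence $z\ge1-\eta(\theta+3/4)$. Therefore
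$$Q^\theta(e)\ge\tfrac58+\tfrac14\eta(\theta)-\tfrac12\eta(\theta+\tfrac34)>\tfrac58 .$$
By Theorem \ref{positive}(b), $Q(e)=5/8$ and $e$ is optimal.
\end{proof}

\section{The non-compact case: one sample}\label{Sec:One}

\subsection{Passing to a limit}

We first isolate the role played above by $\eta$. In this subsection $n$ is arbitrary. A sequence of estimators $e_k$ is \emph{piecewise invariant} if $e_k(\x)=s_k^{j(\x)}(\x)$, where $j$ is a Borel function from $G^n$ to a finite set and each $s^j_k$ is shift-invariant. For such a sequence let
$$Q^\theta_\infty=\mu^n\{\z:\theta^{-1}e_k(\theta\z)\in U\text{ for all large }k\}.$$
We say that the sequence \emph{beats} a number $c$ if $\inf_{\theta\in L}Q^\theta_\infty>c$ for every compact $L$.

\begin{lem}\label{patch}
If a piecewise invariant sequence beats $c$, then there is an estimator $e$ with $Q^\theta(e)>c$ for every $\theta$.
\end{lem}

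\begin{proof}
Let $W^j_k=\{\z:s^j_l(\z)\in U\text{ for all }l\ge k\}$. As $k$ grows these sets increase to a set $W^j$. So the sets $B_k=\bigcup_j(W^j\setminus W^j_k)$ satisfy $\mu^n(B_k)\to0$. Choose nonempty compact sets $L_r$ with union $G$ and $L_rU\subset L_{r+1}$. Then choose $k_1<k_2<\cdots$ with
$$\mu^n(B_{k_r})<\inf_{\theta\in L_r}Q^\theta_\infty-c.$$
Let $r(\x)$ be the least $r$ such that $e_k(\x)\in L_r$ for all large $k$, or $1$ if there is none. Define $e(\x)=e_k(\x)$ with $k=k_{r(\x)+1}$. This is a Borel function.

Fix $\theta$, and let $r$ be least with $\theta\in L_r$. Suppose $\z$ lies in the event defining $Q^\theta_\infty$ but not in $B_{k_r}$, and put $\x=\theta\z$. Then $\z\in W^{j(\x)}_{k_r}$, so $e_k(\x)\in\theta U$ for all $k\ge k_r$. For large $k$ we then have $\theta\in e_k(\x)U\subset L_{r(\x)}U\subset L_{r(\x)+1}$. So $r(\x)+1\ge r$, and therefore $e(\x)\in\theta U$. Thus $Q^\theta(e)\ge Q^\theta_\infty-\mu^n(B_{k_r})>c$.
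\end{proof}

\subsection{A distribution with no best window}

\begin{lem}\label{sigma}
Suppose $U$ is not almost clopen. Then there are a point $p\in\Ubar$ and elements $g_k\in G$ with $U\cup\{p\}\subset\liminf Ug_k$, such that the probability measure
$$\sigma(E)=\frac12\chi_E(p)+\frac{\rho(E\cap U)}{2\rho(U)}$$
gives every window mass less than $1$. In particular $m(\sigma)=1$ is not attained.
\end{lem}

\begin{proof}
Let $U^*$ be the union of all open sets $O$ for which $O\setminus U$ is null. By second countability $U^*\setminus U$ is null. Also $U\subset U^*\subset\Ubar$, since nonempty open sets are not null. If $U^*=\Ubar$ then $U$ is almost clopen. So we can choose $p\in\Ubar\setminus U^*$.

Suppose $\sigma(Ug)=1$. Then $p\in Ug$, and $U\setminus Ug$ is null. As $\rho(Ug)=\rho(U)<\infty$, the set $Ug\setminus U$ is null too. Hence $p\in Ug\subset U^*$, a contradiction.

Finally, take $u_k\in U$ tending to $p$, and put $g_k=u_k^{-1}p$. Then $p\in Ug_k$ for all $k$. Since $g_k\to1$, we also have $U\subset\liminf Ug_k$.
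\end{proof}

\subsection{A gain at every point}

For a finite set $A\subset G$ and a Borel function $j:G\to A$, put
$$N_j(t)=|\{a\in A:j(ta)=a\}|.$$
This is the number of preimages of $t$ under $x\mapsto xj(x)^{-1}$. We need this map to be onto, and to be at least two-to-one over some part of every open set. The construction is a version of Hilbert's hotel.

The group $G$ is called \emph{locally elliptic} if every compact subset lies in a compact subgroup. Equivalently, $G$ is an increasing union of compact open subgroups.

\begin{lem}\label{hotel}
Suppose $G$ is neither discrete nor locally elliptic, and let $C\subset G$ be compact. Then there are a finite set $A$ and a Borel function $j:G\to A$ such that
\begin{enumerate}
\item[(i)] $ab^{-1}\notin C$ for distinct $a,b\in A$;
\item[(ii)] $N_j\ge1$ everywhere;
\item[(iii)] $\{N_j\ge2\}$ meets every nonempty open set in positive measure.
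\end{enumerate}
\end{lem}

\begin{proof}
We may assume $1\in C=C^{-1}$.

\smallskip
{\bf Claim.} There are a finite set $A\ni1$ satisfying (i), a Borel set $D$, a countable set $R\subset G$ and a map $\tau:R\to R$ with the following properties. The sets $Dr$, for $r\in R$, partition $G$; the map $\tau$ has no periodic points; and $r^{-1}\tau(r)\in A$ for all $r$.
\smallskip

Suppose first that $G$ has no compact open subgroup. By van Dantzig's theorem its identity component is not compact. A non-compact connected locally compact group contains a closed subgroup isomorphic to $\R$ (\cite[Theorem 13]{Iw}, \cite[Section 4.13]{MZ}). So some $a\notin C$ generates a closed infinite cyclic subgroup $R$. Let $D$ be a Borel transversal for the cosets $gR$ \cite[Theorem 12.17]{Ke}. Take $A=\{1,a\}$ and $\tau(r)=ra$.

Now suppose $G$ has a compact open subgroup $D$. Choose a compact symmetric neighborhood $V$ of $1$ lying in no compact subgroup, and a finite set $A_0$ with $V^2\subset VA_0$. By induction $V^{k+1}\subset VA_0^k$. Hence the group generated by $A_0$ is not relatively compact. As $G$ is not compact, each of its elements is a product of two elements outside $C$. Replacing the members of $A_0$ by such factors, we may assume $A_0\cap C=\emptyset$. Start with the set $\{1\}$, and for each $g\in A_0$ in turn adjoin a pair $c,gc$. Condition (i) is preserved provided $c$ avoids a certain compact set. The resulting set $A$ generates a group $\Gamma\supset A_0$.

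The group $\Gamma$ acts on the right on the countable set of cosets $Dx$. Its orbits are infinite, because it is not relatively compact. Draw an arrow from $v$ to $va$ for each coset $v$ and each $a\in A$. A finite set of cosets closed under the arrows would be permuted by each $a\in A$, and so would be $\Gamma$-invariant. Thus infinitely many cosets can be reached from any $v$. By K\"onig's lemma, an infinite self-avoiding directed path starts at $v$.

We choose one arrow $v\to v\,a(v)$ out of each coset, as follows. Enumerate the cosets. At each stage take the first coset with no chosen arrow, and follow an infinite self-avoiding directed path from it. Choose the arrows of this path until, if ever, it reaches a coset treated at an earlier stage. No stage creates a directed cycle. As each coset has just one outgoing chosen arrow, there are no undirected cycles either, and the chosen arrows form a forest. Pick a representative of one coset in each tree, and propagate along the edges. This gives representatives $r(v)\in v$ with $r(v\,a(v))=r(v)a(v)$. Let $R$ be the set of representatives and $\tau(r(v))=r(v)a(v)$. The claim follows.

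\smallskip
Let $O_1,O_2,\dots$ be a basis of nonempty open sets. Choose $r_i\in R$ with $\rho(D\cap O_ir_i^{-1})>0$. Since $G$ is not discrete, $\rho$ has no atoms. So there are Borel sets $E_i\subset D\cap O_ir_i^{-1}$ of finite measure with $0<\rho(E_{i+1})<\rho(E_i)/3$. The sets $D_i=E_i\setminus\bigcup_{l>i}E_l$ are disjoint and have positive measure. By the claim, the sets
$$D_{i,k}=D_i\,\tau^k(r_i)\qquad(i\ge1,\ k\ge0)$$
are pairwise disjoint, and $D_{i,k+1}=D_{i,k}a_{i,k}$ for some $a_{i,k}\in A\setminus\{1\}$.

Put $j=a_{i,k}$ on $D_{i,k+1}$ for all $i\ge1$ and $k\ge0$, and $j=1$ elsewhere. If $t\in D_{i,k}$, then $a_{i,k}$ is counted in $N_j(t)$. If $t$ lies in no $D_{i,k}$ with $k\ge1$, then $1$ is counted. So $N_j\ge1$ everywhere, and $N_j\ge2$ on $D_{i,0}\subset O_i$.
\end{proof}

\begin{lem}\label{one}
Suppose $G$ is not locally elliptic and $U$ is not almost clopen. Then there is a compactly supported distribution $\beta$, consisting of a density and finitely many atoms, that has no best window and for which some piecewise invariant sequence of one-sample estimators beats $m(\beta)$.
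\end{lem}

\begin{proof}
Since $U$ is not almost clopen, $G$ is not discrete. Take $\sigma$, $p$ and $g_k$ from Lemma \ref{sigma}, and take $A$ and $j$ from Lemma \ref{hotel} with $C=\Ubar^{\,4}$. Let
$$\beta=\frac1{|A|}\sum_{a\in A}\sigma a.$$
A window meeting both $\Ubar a$ and $\Ubar b$ forces $ab^{-1}\in C$. So each window charges at most one summand, and $m(\beta)=1/|A|$ is not attained.

Let $e_k(x)=x\,j(x)^{-1}g_k^{-1}$. Suppose $z=wa$ with $w\in U\cup\{p\}$ and $j(\theta z)=a$. Then $\theta^{-1}e_k(\theta z)=wg_k^{-1}$, which is in $U$ for all large $k$. Writing $F=\{N_j\ge2\}$, we obtain
$$Q^\theta_\infty\ge\frac1{|A|}\int N_j(\theta w)\,d\sigma(w)\ge\frac1{|A|}\left(1+\frac{\rho(U\cap\theta^{-1}F)}{2\rho(U)}\right).$$
The function $\theta\mapsto\rho(U\cap\theta^{-1}F)$ is positive by (iii). It equals $\int_F\varphi(\theta^{-1}v)\,d\lambda(v)$ with $\varphi=\chi_U/\Delta\in L^1(\lambda)$, so it is continuous. It therefore has a positive minimum on every compact set.
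\end{proof}

\subsection{Non-amenable groups}

On a non-amenable group the gain can be made uniform, and no atoms are needed.

\begin{lem}\label{double}
If $G$ is not amenable, there is a compactly supported distribution $\beta$ with a density that admits a one-sample estimator of quality at least $2m(\beta)$.
\end{lem}

\begin{proof}
By Paterson's theorem \cite{P1}, $G$ has a Borel paradoxical decomposition. That is, there are pairwise disjoint Borel sets $E_1,\dots,E_r$, elements $a_1,\dots,a_r$ and an index $q$ with
$$G=\bigcup_{i\le q}a_iE_i=\bigcup_{i>q}a_iE_i.$$
Let $A=\{1,a_1,\dots,a_r\}$. Put $j=a_i$ on $E_i^{-1}$, and $j=1$ elsewhere. Given $t$, choose $i\le q<l$ with $t^{-1}\in a_iE_i\cap a_lE_l$. Then $ta_i\in E_i^{-1}$ and $ta_l\in E_l^{-1}$. These sets are disjoint, so $a_i\ne a_l$ and $N_j(t)\ge2$.

Let $\beta$ be the normalized restriction of $\rho$ to $UA$, so that $m(\beta)=\rho(U)/\rho(UA)$. For $e(x)=xj(x)^{-1}$ we have
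$$\rho(UA)\,Q^\theta(e)=\sum_{a\in A}\rho\{z\in Ua:j(\theta z)=a\}=\int_UN_j(\theta u)\,d\rho(u)\ge2\rho(U).$$
\end{proof}

\section{The non-compact case: many samples}\label{Sec:Many}

Additional samples can destroy the examples just given, because $[\z]$ carries information about $z_1$. We will enlarge the distribution so that the one-sample problem reappears on a set of orbits of positive probability. We begin with a formula for the measures on the orbits. Write $d\y$ for the measure $\lambda^{n-1}$ on $Y$.

\begin{lem}\label{fibres}
Let $\beta$ be a finite measure carried by a compact set $L$, and let $h\ge0$ be a $\lambda$-integrable Borel function. Consider the set of $\y$ with $y_i^{-1}y_l\notin L^{-1}L$ for all $i\ne l$. Over this set, $(\beta+h\lambda)^n$ is given in the coordinates $(g,\y)$ by $\sum_{i=0}^nd\kappa_{i,\y}(g)\,d\y$, where
\begin{align*}
\kappa_{0,\y}(E)&=\int_E\prod_{l=1}^nh(gy_l)\,d\lambda(g),\\
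\kappa_{i,\y}(E)&=\Delta(y_i)^{-1}\int_{Ey_i}\prod_{l\ne i}h(wy_i^{-1}y_l)\,d\beta(w)\qquad(1\le i\le n).
\end{align*}
\end{lem}

\begin{proof}
Expand the product. Terms with two or more factors $\beta$ vanish over the given set, because $z_i^{-1}z_l=y_i^{-1}y_l$. For fixed $z_1$, the substitution $y_l=z_1^{-1}z_l$ preserves $\lambda$. This gives $\kappa_{0,\y}$ for the term with no factor $\beta$, and $\kappa_{1,\y}$ for the term with $\beta$ in the first place. For the term with $\beta$ in place $i\ge2$, make the same substitution for $l\ne1,i$. Then, for fixed $z_i=w$, the map $z_1\mapsto y_i=(w^{-1}z_1)^{-1}$ carries $\lambda$ to $\rho=\Delta^{-1}\lambda$.
\end{proof}

\subsection{Embedding a one-sample problem}

\begin{lem}\label{embed}
Let $G$ be non-compact, let $n\ge2$, and let $\beta$ be a compactly supported distribution. Then there are a compactly supported distribution $\mu$, equal to a multiple of $\beta$ plus a density, a Borel set $Y_0$ with $\nu(Y_0)>0$, and a Borel function $t>0$ on $Y_0$, such that for almost every $\y\in Y_0$:
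\begin{enumerate}
\item[(i)] $\alpha_\y\ge t(\y)\beta$;
\item[(ii)] for each window $W$ there is a window $W'$ with $\alpha_\y(W)\le t(\y)\beta(W')$.
\end{enumerate}
For such $\y$ it follows that $m(\alpha_\y)=t(\y)m(\beta)$, and that $\alpha_\y$ has no best window if $\beta$ has none.
\end{lem}

\begin{proof}
Let $L$ be the support of $\beta$ and put $M=L^{-1}\Ubar^{\,2}L$, a symmetric compact set. The interior of $\{\Delta\ge1\}$ is not relatively compact: either it is all of $G$, or $\Delta$ is unbounded on it. So, starting with $b_1=1$, we can choose $b_2,\dots,b_n$ successively in this interior with $b_i^{-1}b_l\notin M$ for $i\ne l$. Let $Y_0$ be a compact neighborhood of $(b_1,\dots,b_n)$ in $Y$ on which
$$\Delta(y_i)\ge1\quad\text{and}\quad y_i^{-1}y_l\notin M\quad(i\ne l).$$
Let $C=\{wy_i:w\in L,\ \y\in Y_0,\ i\ge2\}$, a compact set. No window meets both $L$ and $C$. Indeed, if $ug=w$ and $u'g=w'y_i$ with $u,u'\in U$ and $w,w'\in L$, then $y_i=w'^{-1}u'u^{-1}w\in M$, which is false.

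Choose $\e>0$ with $\e\lambda(C)<m(\beta)$. Let $\mu$ be the normalization of $\beta+h\lambda$, where $h=\e\chi_C$. By Lemma \ref{fibres}, for almost every $\y\in Y_0$ the measure $\alpha_\y$ is the normalization of $\kappa_\y=\sum_i\kappa_{i,\y}$. By the choice of $C$ we have $\kappa_{1,\y}=\e^{n-1}\beta$. This shows that $\nu(Y_0)>0$, and it proves (i) with $t(\y)=\e^{n-1}/\kappa_\y(G)$.

Let $W$ be a window. If $\kappa_{i,\y}(W)>0$ with $i\ge1$, then $Wy_i$ meets $L$. If also $\kappa_{l,\y}(W)>0$ for some $l\ne i$, possibly $l=0$, then $Wy_i$ meets $C$. This is impossible, as $Wy_i$ is a window. So at most one term of $\kappa_\y(W)$ is nonzero. Finally,
$$\kappa_{i,\y}(W)\le\e^{n-1}\beta(Wy_i)\quad(i\ge1),\qquad \kappa_{0,\y}(W)\le\e^n\lambda(C)<\e^{n-1}m(\beta).$$
In either case (ii) follows.
\end{proof}

\begin{thm}\label{nonamenable}
Let $G$ be non-amenable and $n\ge1$. Then there are a compactly supported distribution $\mu$ with a density and an $n$-sample estimator $e$ with $Q(e)>\Sfn$.
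\end{thm}

\begin{proof}
Let $\beta$ and $e'$ be given by Lemma \ref{double}. This settles the case $n=1$. For $n\ge2$ apply Lemma \ref{embed}. By Lemmas \ref{value} and \ref{best} there is a shift-invariant $s$ that uses a best window on almost every orbit. Put $e(\x)=e'(x_1)$ if $[\x]\in Y_0$, and $e(\x)=s(\x)$ otherwise. Then for every $\theta$,
$$Q^\theta(e)\ge\int_{Y\setminus Y_0}m(\alpha_\y)\,d\nu+2m(\beta)\int_{Y_0}t\,d\nu=\Sfn+m(\beta)\int_{Y_0}t\,d\nu.$$
\end{proof}

\subsection{Locally elliptic groups}

On a locally elliptic group, a compactly supported distribution lives in a compact subgroup. We therefore use a distribution with unbounded support. The gain now comes from deciding which of the samples to trust.

\begin{lem}\label{elliptic}
Suppose $G$ is locally elliptic but not compact, $U$ is not almost clopen, and $n\ge2$. Then there is a distribution $\mu$, consisting of a density and one atom, such that no shift-invariant estimator has quality $\Sfn$ and some piecewise invariant sequence beats $\Sfn$.
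\end{lem}

\begin{proof}
Choose compact open subgroups $H_0\subset H_1\subset\cdots$ with union $G$, such that $\Ubar\subset H_0$ and $M_k:=[H_k:H_{k-1}]>4^n$. The modular function is trivial on compact subgroups, so $\Delta=1$. Normalize $\lambda(H_0)=1$. Let $h=0$ on $H_0$, and for $k\ge1$ let $h$ take the value
$$h_k=2^{-k-1}/\lambda(H_k\setminus H_{k-1})$$
on $H_k\setminus H_{k-1}$. The $h_k$ decrease, and $h_1\le1/4$. With $\sigma$ and the sequence $(g_r)$ from Lemma \ref{sigma}, put $\mu=\frac12\sigma+h\lambda$. For $k\ge1$ let
$$Y_k=\{\y: y_i^{-1}y_l\in H_k\setminus H_{k-1}\text{ for all }i\ne l\}.$$
These sets are disjoint. A point on an orbit in $Y_k$ has at most one coordinate in $H_{k-1}$.

Apply Lemma \ref{fibres} with $L=H_0$ to $\y\in Y_k$. For $i\ge1$ we get $\kappa_{i,\y}=\frac12h_k^{n-1}\sigma y_i^{-1}$. These $n$ measures are carried by the distinct cosets $H_0y_i^{-1}$. The measure $\kappa_{0,\y}$ vanishes on those cosets, and gives any other coset $H_0g$ mass at most $h_1h_k^{n-1}\le\frac14h_k^{n-1}$. Each window lies in a single coset $H_0g$. So the supremum of the masses of windows is $\frac12h_k^{n-1}$, and it is not attained. It follows that
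$$P_k:=\int_{Y_k}m(\alpha_\y)\,d\nu=\mu^n(E_{k,i})\qquad(1\le i\le n),$$
where $E_{k,i}=\{\z:[\z]\in Y_k,\ z_i\in H_0\}$.

The event $E_{k,i}$ says that $z_i\in H_0$ and that the other $n-1$ samples lie in distinct left cosets of $H_{k-1}$ inside $H_k\setminus H_{k-1}$. There are $M_k-1\ge4^n\ge n^2$ such cosets, all equally likely. Hence $P_k=\frac12\,2^{-(k+1)(n-1)}\pi_k$ with $\frac12\le\pi_k\le1$, and so
\begin{equation}\label{ratio}
P_{k+1}\ge2^{-n}P_k>0 .
\end{equation}
In particular $\nu(Y_k)>0$. By Lemma \ref{value}, no shift-invariant estimator has quality $\Sfn$.

If $[\x]\in Y_k$, let $i(\x)$ be the index with $x_i\in H_{k-1}$ if there is one, and $1$ otherwise. Put $e_r(\x)=x_{i(\x)}g_r^{-1}$. If $[\x]$ is in no $Y_k$, put $e_r(\x)=s_r(\x)$, with $s_r$ from Lemma \ref{limit}. This sequence is piecewise invariant. For almost every $\z\in E_{k,i}$ with $i(\theta\z)=i$, we have $\theta^{-1}e_r(\theta\z)=z_ig_r^{-1}\in U$ for all large $r$. So we can bound the contribution of $Y_k$ to $Q^\theta_\infty$ as follows.
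\begin{itemize}
\item If $\theta\in H_{k-1}$, then $i(\theta\z)=i$ on each of the disjoint events $E_{k,i}$. The contribution is at least $nP_k$.
\item If $\theta\in H_k\setminus H_{k-1}$, then $i(\theta\z)=1$ on $E_{k,1}$ unless one of $z_2,\dots,z_n$ lies in $\theta^{-1}H_{k-1}$. The contribution is at least $(1-(n-1)4^{-n})P_k$.
\item If $\theta\notin H_k$, then $i(\theta\z)=1$ on $E_{k,1}$. The contribution is at least $P_k$.
\end{itemize}
The remaining orbits contribute the integral of $m(\alpha_\y)$ over them, by Lemma \ref{limit}. Summing, we get $Q^\theta_\infty-\Sfn\ge(n-1)P_1$ for $\theta\in H_0$. For $\theta\in H_k\setminus H_{k-1}$ we get
$$Q^\theta_\infty-\Sfn\ge(n-1)(P_{k+1}-4^{-n}P_k),$$
which is positive by (\ref{ratio}). Every compact set lies in some $H_k$, so the sequence beats $\Sfn$.
\end{proof}

\begin{thm}\label{noncompact}
Suppose $G$ is not compact and $U$ is not almost clopen. Suppose also that $n\ge2$ or that $G$ is not locally elliptic. Then there are a distribution $\mu$, consisting of a density and finitely many atoms, and an $n$-sample estimator $e$ such that
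$$Q^\theta(e)>\Sfn>Q(s)$$
for every $\theta$ and every shift-invariant $s$. If $G$ is not locally elliptic, $\mu$ can be taken to have compact support.
\end{thm}

\begin{proof}
By Lemma \ref{patch}, it is enough to find $\mu$ for which $\Sfn$ is not attained by a shift-invariant estimator but is beaten by a piecewise invariant sequence. Lemma \ref{elliptic} does this when $G$ is locally elliptic. Otherwise let $\beta$ and $(e_k')$ be given by Lemma \ref{one}, and write $q(\theta)$ for the value of $Q^\theta_\infty$ for this pair. This settles the case $n=1$.

For $n\ge2$, apply Lemma \ref{embed} to $\beta$. Almost no $\alpha_\y$ with $\y\in Y_0$ has a best window, so $\Sfn$ is not attained. Put $e_k(\x)=e_k'(x_1)$ if $[\x]\in Y_0$. Otherwise put $e_k(\x)=s_k(\x)$, with $s_k$ from Lemma \ref{limit}. This sequence is piecewise invariant, and
$$Q^\theta_\infty\ge\int_{Y\setminus Y_0}m(\alpha_\y)\,d\nu+q(\theta)\int_{Y_0}t\,d\nu=\Sfn+(q(\theta)-m(\beta))\int_{Y_0}t\,d\nu.$$
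Since $(e_k')$ beats $m(\beta)$, the sequence $(e_k)$ beats $\Sfn$.
\end{proof}

\section{The classification}\label{Sec:Main}

\begin{thm}\label{main}
Let $G$ be a second countable locally compact group with a compatible left-invariant metric. Let $\delta>0$ be such that $U$ has compact closure, and fix the number of samples $n\ge1$.
\begin{enumerate}
\item[(a)] Shift-invariant estimators suffice for every distribution with a density if and only if $G$ is amenable.
\item[(b)] If $n\ge2$, they suffice for every distribution if and only if $G$ is compact, or $G$ is amenable and $U$ is almost clopen. The same equivalence holds for $n=1$ unless $G$ is non-compact and locally elliptic.
\end{enumerate}
\end{thm}

\begin{proof}
Both ``if'' statements are contained in Theorem \ref{positive}. If $G$ is not amenable, Theorem \ref{nonamenable} gives a density for which shift-invariant estimators do not suffice. In the one remaining case of (b), $G$ is not compact and $U$ is not almost clopen. Theorem \ref{noncompact} then gives $Q(e)\ge\Sfn>Q(s)$ for all shift-invariant $s$.
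\end{proof}

\begin{cor}
Let $G$ be connected and $n\ge1$. Shift-invariant estimators suffice for every distribution if and only if $G$ is compact. If $G$ is also amenable and non-compact, for instance if $G=\R$, then some compactly supported distribution has an optimal $n$-sample estimator but no shift-invariant optimal one.
\end{cor}

\begin{proof}
A non-compact connected group has no nonempty compact open subset. So it is not locally elliptic, and $U$ is not almost clopen. The first assertion now follows from Theorem \ref{main}. If $G$ is amenable, the estimator of Theorem \ref{noncompact} is optimal by Theorem \ref{positive}(b).
\end{proof}

The counterexamples on amenable groups depend on the strict inequality in the definition of quality in \cite{A}. Suppose $U$ is replaced by a compact closed ball. Then $\alpha(Ug)$ is upper semicontinuous in $g$, so best windows always exist. The proofs of Lemma \ref{value}, of the bound in Theorem \ref{positive}(b), and of Theorem \ref{nonamenable} apply unchanged. With that convention, for each $n$, shift-invariant estimators suffice for every distribution exactly when $G$ is amenable.

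The exception for $n=1$ in Theorem \ref{main}(b) cannot be deleted.

\begin{example}
Let $G=(\R/\Z)\times\bigoplus_{\mathbb N}\Z/2\Z$, where the second factor is discrete, and let $U$ be a short arc in the first factor. Then $G$ is not compact and $U$ is not almost clopen, but shift-invariant one-sample estimators suffice for every $\mu$.
\end{example}

\begin{proof}
Put $S=m(\mu)$. Since $G$ is amenable, it is enough to show that $\mu$ has a best window whenever some $e$ has $Q(e)=S$. Choose a compact open subgroup $H\supset U$ with $\mu(G\setminus H)<S$. Put $f(x)=e(x)^{-1}x$. The estimate from $x=\theta z$ succeeds when $z\in Uf(x)$, and in that case $z\in H$ if and only if $f(x)\in H$.

For a coset $Z$ of $H$, let $q(Z)$ be the proportion of $Z$ on which $f\notin H$, and let $q^*=\sup_Zq(Z)$. Average $Q^\theta(e)$ over $\theta\in Z$, treating $z\in H$ and $z\notin H$ separately. This gives
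\begin{align*}
S&\le\frac1{\lambda(Z)}\int_Z\chi_H(f(x))\,\mu(Uf(x))\,d\lambda(x)+\mu(G\setminus H)q^*\\
&\le S(1-q(Z))+\mu(G\setminus H)q^*.
\end{align*}
Hence $Sq^*\le\mu(G\setminus H)q^*$, so $q^*=0$. The first inequality now shows that $\mu(Uf(x))=S$ for almost every $x$.
\end{proof}

\section{An extreme example}

The gap in Theorem \ref{nonamenable} may be very small when $n$ is large. We finish by showing that no number of samples makes it small on all groups. As in Schulman's example \cite[Section 6]{A}, the good estimator guesses the shortest word consistent with the data. The group is designed so that $n$ samples still leave many candidates.

\begin{example}
For every $n\ge2$ and $\e>0$ there are a finitely generated discrete group, with $U=\{1\}$, and a finitely supported distribution on it, such that some $n$-sample estimator has quality at least $1-\e$ while every shift-invariant one has quality at most $\e$.
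\end{example}

\begin{proof}
Fix large integers $q$ and $r$. Let $W$ be the right-angled Coxeter group generated by involutions $a_{T,l}$, where $T$ is an $n$-element subset of $\{1,\dots,q\}$ and $1\le l\le r$. The relations say that $a_{T,l}$ and $a_{T',l'}$ commute when $T\cap T'\ne\emptyset$. A \emph{descent} of $w\in W$ is a generator $a$ such that $wa$ is shorter than $w$. Write $W_I$ for the subgroup generated by a set $I$ of generators. We use three standard facts \cite[Chapter 4]{Da}. First, $W_I\cap W_J=W_{I\cap J}$. Second, each coset $wW_I$ has a unique shortest element, which is its only element with no descent in $I$. Third, the descents of $w$ generate a finite group, so in our case their sets $T$ intersect pairwise.

Let $K_T\cong(\Z/2\Z)^r$ be generated by $a_{T,1},\dots,a_{T,r}$. Let $H_t$ be the finite abelian group generated by the $K_T$ with $t\in T$. By the first fact, $\bigcap_{t\in T}H_t=K_T$. Take $G=W\times\Z$. Let $\mu$ be the law of $(h,2^t)$, where the \emph{label} $t$ is uniform in $\{1,\dots,q\}$ and $h$ is then uniform in $H_t$. With probability at least $1-n^2/q$ the labels $t_1,\dots,t_n$ are distinct, and then they form an $n$-element set $T$.

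Conditionally on distinct labels, the law of $\z$ is invariant under left multiplication by $K_T$. So a shift-invariant $s$ takes all $2^r$ values in $K_T\times\{0\}$ with equal conditional probability. Hence $Q(s)\le2^{-r}+n^2/q$.

Now let $\theta=(w,b)$, so that $x_i=(wh_i,b+2^{t_i})$. A nonzero difference $2^t-2^{t'}$ determines $t$ and $t'$. So when the labels are distinct, the sample determines the labels, the integer $b$, and the coset $\bigcap_iwh_iH_{t_i}=wK_T$. Let $e$ return the shortest element of this coset, together with $b$. This is correct unless $w$ has a descent $a_{T,l}$. If $w$ has any descents, fix one, say $a_{T_0,l_0}$. By the third fact, an error then requires some label to lie in $T_0$, which has probability at most $n^2/q$. Thus $Q(e)\ge1-2n^2/q$. Taking $q$ and $r$ large completes the proof.
\end{proof}

\end{document}
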